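# STRONG CONVERGENCE OF A MODIFIED ISHIKAWA METHOD FOR LIPSCHITZ PSEUDOCONTRACTIONS IN HILBERT SPACES, WITH SHARP STEP BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the modified Ishikawa method of Shang, Qin and Su from nonexpansive mappings to Lipschitz pseudocontractions with a fixed point. The viscosity parameters are only required to tend to zero and to have a divergent sum. Let $a,b\in[0,1]$ be the inner and outer steps. For $\kappa$-strict pseudocontractions we find all constant pairs $(a,b)$ that guarantee strong convergence. For $L$-Lipschitz pseudocontractions with $L>1$, the conditions $a<1/L$ and $0<b<2a/(1+2a+a^2L^2)$ are necessary, and they are sufficient when $a\le 1/(1+L)$ or $b\ge a/(1+a)$. An example in $\mathbb R^5$ shows that they are not sufficient in general: shortening the outer step can destroy convergence.

*Mathematics subject classification:* 47H09, 47H10, 47J25.

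*Key words and phrases:* Ishikawa iteration, pseudocontraction, Hilbert space, variational inequality.

## 1. Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T:C\to C$ has a nonempty fixed point set $F(T)$. Put $B=I-T$ and consider the inequality

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|Bx-By\|^2,\qquad x,y\in C,\tag{1.1}$$

which is equivalent to $2\langle Bx-By,x-y\rangle\ge(1-\kappa)\|Bx-By\|^2$. The mapping $T$ is *nonexpansive* if (1.1) holds with $\kappa=0$, a *$\kappa$-strict pseudocontraction* if it holds with $0\le\kappa<1$, and a *pseudocontraction* if it holds with $\kappa=1$. For $\kappa<1$, (1.1) makes $T$ Lipschitz with constant $L_\kappa=(1+\kappa)/(1-\kappa)$.

Let $f:C\to C$ be a contraction with coefficient $\alpha\in(0,1)$. Let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/\alpha$. Then $G=A-\gamma f$ is Lipschitz and strongly monotone with constant $\mu=\bar\gamma-\gamma\alpha$. Hence, when $F(T)$ is closed and convex, exactly one $q\in F(T)$ satisfies

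$$\langle (A-\gamma f)q,\,p-q\rangle\ge0,\qquad p\in F(T).\tag{1.2}$$

Equivalently, $q=P_{F(T)}(\gamma f+I-A)q$.

For nonexpansive $T$, Marino and Xu [11] approximated $q$ by a viscosity method. Shang, Qin and Su [13] combined that method with the two-step process of Ishikawa [7]. We write their scheme as

$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)Tx_n,\\ y_n=\beta_nx_n+(1-\beta_n)Tz_n,\\ x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n\big),\end{cases}\tag{1.3}$$

where $x_0\in C$, $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n\in[0,1]$. The projection $P_C$ is absent from [13]. It keeps the iterates in $C$ and has no effect when the original scheme is well defined. The main theorem of [13] gives $x_n\to q$ for nonexpansive $T$ and self-adjoint $A$ under the conditions

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $\gamma_n>\beta_n$;
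- (C4) $\gamma_{n+1}-\gamma_n\to0$.

The nonexpansive case has been studied extensively. See [1, 10] for general convergence principles and [4] for recent quantitative results on related schemes. Ishikawa's inner step, however, was designed for Lipschitz pseudocontractions, for which the one-step Mann process can fail [2]. We call

$$a_n=1-\gamma_n,\qquad b_n=1-\beta_n$$

the *inner* and *outer steps*. For $L$-Lipschitz pseudocontractions, the standard restriction is

$$0<b_n\le a_n<\frac1{1+\sqrt{1+L^2}}.\tag{1.4}$$

It appears in Zhou [17], in Zegeye, Shahzad and Alghamdi [16], and in Yao, Liou and Yao [15]. The last paper is closest to our setting: it uses a viscosity term and a strongly positive operator, and it also covers quasi-pseudocontractions, which we do not consider. For strict pseudocontractions, the standard restriction is the bound $b_n<1-\kappa$ for the Mann process [12].

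The purpose of this paper is to find how large the steps in (1.3) can be. For $0\le\kappa<1$, let $\mathcal S_\kappa$ be the set of $(a,b)\in[0,1]\times(0,1]$ with

$$aL_\kappa<1,\qquad b(1-aL_\kappa)<1-\kappa,\qquad b(1+a)^2\le1-\kappa+(3-\kappa)a.\tag{1.5}$$

For $L>1$, put $P(a)=1+2a+a^2L^2$ and consider the conditions

$$0<a<\frac1L,\qquad 0<b<\frac{2a}{P(a)}.\tag{1.6}$$

They imply $b<1/(1+L)$, because $P(a)\ge2a(1+L)$. Let $\mathcal P_L$ be the set of pairs satisfying (1.6) and

$$2a(1-b-bL)<(1-aL)\big(1+\sqrt{1-2b}\big).\tag{1.7}$$

Condition (1.7) follows from (1.6) in two cases.

- If $a\le1/(1+L)$, use $1-aL\ge a$ and $\sqrt{1-2b}\ge1-2b$.
- If $b\ge a/(1+a)$, use $1-b-bL\le(1-aL)/(1+a)$ and $a<1$. This case includes (C3), which says $b>a$.

Finally, let $\mathcal P_L^0\subset\mathcal P_L$ be the set of pairs satisfying (1.6) and

$$b(1-aL)^2<2a(1-a-aL).\tag{1.8}$$

The upper bound in (1.4) means $P(a_n)<2$, so $\mathcal P_L^0$ already contains the whole region (1.4).

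Theorem 2.1 proves strong convergence on these regions, and contains the theorem of [13] as part of the case $\kappa=0$. Theorem 2.2 shows that, for constant steps, $\mathcal S_\kappa$ is exact and (1.6) is necessary. In particular, the common bound in (1.4) is replaced by the sharp bounds $1/L$ for the inner step and $1/(1+L)$ for the outer step. Theorem 2.3 shows that (1.7) cannot be omitted. We do not classify all pairs that satisfy (1.6) but violate (1.7).

In part of $\mathcal P_L$, an Ishikawa step can increase the distance to a fixed point (Remark 2.4). We therefore add a multiple of the squared residual to the squared distance. Our residual estimate adapts an argument of Gorbunov, Loizou and Gidel [5] for the extragradient method [8]. Unequal steps for that method appear in [3]. The treatment of the viscosity term follows ideas of [1, 10]. The gap between linear stability and nonlinear convergence is known for the heavy-ball method [6, 9], and cycles on roots of unity are used in [6].

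We need four lemmas.

**LEMMA 1.1** (Xu [14]). *Let $v_n\ge0$ and $v_{n+1}\le(1-t_n)v_n+t_nh_n+e_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup h_n\le0$ and $\sum|e_n|<\infty$. Then $v_n\to0$.*

The next lemma is well known, and its proof is Minty's argument.

**LEMMA 1.2.** *Let $T$ be a continuous pseudocontraction. Then $F(T)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup x$ and $Bx_n\to0$, then $x\in F(T)$.*

*Proof.* The set $Z=\{x\in C:\langle Bw,w-x\rangle\ge0\text{ for all }w\in C\}$ is closed and convex. Since $B$ is monotone, $Z$ contains $F(T)$ and every weak limit of the stated kind. For $x\in Z$, take $w=x-tBx\in C$ and let $t\downarrow0$. This gives $Bx=0$. ∎

For $\delta\in\mathbb C$ define

$$\Phi(\delta)=(1-\kappa-b)|\delta|^2+2a\kappa\operatorname{Re}\delta+a(1-\kappa)-a^2(1+\kappa),$$
$$\Psi(\delta)=|1-(1-b)\delta|^2-L^2|a-b\delta|^2,$$

and let

$$\Omega=\{\lambda\in\mathbb C:\ |\lambda|\le L,\ |\lambda|^2\le1+\kappa|1-\lambda|^2\}.$$

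If $\kappa<1$ and $L=L_\kappa$, then $\Omega$ is the disc with diameter $[-L,1]$. If $\kappa=1$, then $\Omega=\{|\lambda|\le L,\ \operatorname{Re}\lambda\le1\}$.

**LEMMA 1.3.** *Let $T$ be $L$-Lipschitz and satisfy (1.1) with $\kappa\in[0,1]$. Let $p\in F(T)$, $x\in C$, $a\in[0,1]$ and $b\in(0,1]$. Put*

$$z=(1-a)x+aTx,\quad y=(1-b)x+bTz,\quad r=Bx,\quad s=Bz,$$

*and $Q(w)=2\langle w-p,Bw\rangle-(1-\kappa)\|Bw\|^2\ge0$. Then there is $\lambda\in\Omega$ such that $\|r-s\|=a|1-\lambda|\,\|r\|$ and*

$$\|x-p\|^2-\|y-p\|^2=b\big(aQ(x)+Q(z)+\Phi(1+a\lambda)\|r\|^2\big),\tag{1.9}$$
$$\|Bx\|^2-\|By\|^2\ge\Psi(1+a\lambda)\|r\|^2.\tag{1.10}$$

*Proof.* Put $d=x-Tz=ar+s$. Then $x-z=ar$, $y=x-bd$ and $Tx-Tz=d-r$. If $x=z$, take $\lambda=0$. Otherwise choose $\lambda$ with

$$|\lambda|=\frac{\|Tx-Tz\|}{\|x-z\|},\qquad \operatorname{Re}\lambda=\frac{\langle Tx-Tz,x-z\rangle}{\|x-z\|^2}.$$

In both cases $\lambda\in\Omega$, and $\delta=1+a\lambda$ satisfies $\|d\|=|\delta|\|r\|$ and $\langle d,r\rangle=\operatorname{Re}\delta\,\|r\|^2$. The first assertion follows from $r-s=(1+a)r-d$. Next,

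$$2\langle x-p,d\rangle=aQ(x)+Q(z)+(1-\kappa)\big(a\|r\|^2+\|s\|^2\big)+2a\langle r,s\rangle.$$

Substituting $s=d-ar$ and expanding $\|x-p-bd\|^2$ gives (1.9).

Finally, $Ty-Tz=(1-b)d-By$ and $y-z=ar-bd$. Monotonicity of $B$ gives $\langle By-r,d\rangle\le0$. Hence

$$\begin{aligned}\|By\|^2-\|r\|^2&=\|By-(1-b)d\|^2-\|r-(1-b)d\|^2+2(1-b)\langle By-r,d\rangle\\&\le L^2\|ar-bd\|^2-\|r-(1-b)d\|^2,\end{aligned}$$

which is (1.10). ∎

**LEMMA 1.4.** *Let $\delta=1+a\lambda$ with $\lambda\in\Omega$.*

(i) *If $\kappa<1$, $L=L_\kappa$ and $(a,b)\in\mathcal S_\kappa$, then $\Phi(\delta)\ge0$. Equality is possible only if $a>0$ and $\lambda=1$.*

(ii) *If $\kappa=1$ and $(a,b)\in\mathcal P^0_L$, then $\Phi(\delta)>0$.*

(iii) *If $\kappa=1$ and $(a,b)\in\mathcal P_L$, there is $\theta\ge0$, independent of $\lambda$, such that $b\Phi(\delta)+\theta\Psi(\delta)>0$.*

*Proof.* Put $X=\operatorname{Re}\delta$, $Y=|\delta|^2$ and $\eta=1-a^2L^2>0$. In all three cases,

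$$0<1-aL\le X\le1+a,\qquad Y\le2X-\eta.\tag{1.11}$$

(i) Here $\Phi=(1-\kappa-b)Y+2a\kappa X+a(1-\kappa)(1-aL)$. Suppose $b\le1-\kappa$. Then all three terms are nonnegative. The last is positive if $a>0$, and the first is positive if $a=0$, by (1.5).

Suppose $b>1-\kappa$. Then $a>0$ and $\Phi$ is strictly concave in $\lambda$. On the circle $\partial\Omega$ it is an affine function of $\operatorname{Re}\lambda$, with endpoint values

$$\Phi(1-aL)=(1-aL)\big(1-\kappa-b(1-aL)\big)>0,$$
$$\Phi(1+a)=1-\kappa+(3-\kappa)a-b(1+a)^2\ge0.$$

The assertion follows.

(ii) By (1.11), $\Phi=2aX-2a^2-bY\ge2(a-b)X-2a^2+b\eta$. The right side equals $2a-bP(a)$ at $X=1+a$, and $2a(1-a-aL)-b(1-aL)^2$ at $X=1-aL$. Both values are positive.

(iii) Put $\sigma=b-a(1-b)$ and $\rho=b+a(1-b)$. First let $\sigma\ge0$, that is, $b\ge a/(1+a)$. Expanding gives

$$\eta b\Phi+a^2\Psi=a^2\eta(1-2b)+\sigma(2aX-\rho Y).$$

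By (1.11), $2aX-\rho Y\ge\rho\eta-2b(1-a)X\ge\rho\eta-2b(1-a^2)$. Also $a^2(1-2b)+\sigma\rho=b^2(1-a^2)$. Therefore

$$\eta b\Phi+a^2\Psi\ge b(1-a^2)(b\eta-2\sigma)=b(1-a^2)\big(2a-bP(a)\big)>0,$$

and we take $\theta=a^2/\eta$.

Now let $\sigma<0$, and put $\Gamma=(1-b)^2-L^2b^2>0$. The real zeros of $\Phi$ are

$$\delta_-=\frac{2a}{1+\sqrt{1-2b}},\qquad \delta_+=\frac ab\big(1+\sqrt{1-2b}\big),$$

and those of $\Psi$ are

$$\delta'=\frac{1-aL}{1-b-bL},\qquad\delta''=\frac{1+aL}{1-b+bL}.$$

Each of the inequalities $\delta'<\delta''$ and $\delta''<a/b$ is equivalent to $\sigma<0$, and (1.7) says $\delta_-<\delta'$. Thus $\delta_-<\delta'<\delta''<\delta_+$. Consequently

$$\Phi=b\big(R_1^2-|\delta-c_1|^2\big),\qquad\Psi=\Gamma\big(|\delta-c_2|^2-R_2^2\big),$$

with $c_1,c_2$ real, $R_2>0$ and $|c_1-c_2|<R_1-R_2$. Young's inequality gives

$$|\delta-c_1|^2\le\frac{R_1}{R_2}|\delta-c_2|^2+\frac{R_1}{R_1-R_2}|c_1-c_2|^2<R_1^2+\frac{R_1}{R_2}\big(|\delta-c_2|^2-R_2^2\big).$$

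So $\theta=b^2R_1/(\Gamma R_2)$ works. ∎

## 2. Main results

**THEOREM 2.1.** *Let $C,A,f,\gamma$ be as in Section 1, let $T:C\to C$ have a fixed point, and assume (C1). Suppose that $(a_n,b_n)=(1-\gamma_n,1-\beta_n)$ lies in a compact set $\mathcal K$ for all large $n$, and that one of the following holds:*

(i) *$T$ is a $\kappa$-strict pseudocontraction and $\mathcal K\subset\mathcal S_\kappa$;*

(ii) *$T$ is an $L$-Lipschitz pseudocontraction and $\mathcal K\subset\mathcal P_L^0$;*

(iii) *$T$ is an $L$-Lipschitz pseudocontraction, $\mathcal K\subset\mathcal P_L$, and $|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|\to0$.*

*Then the sequence $\{x_n\}$ defined by (1.3) converges strongly to the solution $q$ of (1.2).*

*Proof.* The point $q$ exists by Lemma 1.2. We consider only large $n$, and $K$ denotes constants independent of $n$. Put $r_n=Bx_n$ and $s_n=Bz_n$. Since $B$ is Lipschitz, each of $\|s_n\|$, $\|y_n-x_n\|$ and $\|By_n\|$ is at most $K\|r_n\|$.

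*Step 1.* We construct a bounded sequence $\theta_n\ge0$ with the following property. For $p\in F(T)$, the numbers

$$D_n=\|x_n-p\|^2+\theta_n\|r_n\|^2-\|y_n-p\|^2-\theta_{n+1}\|By_n\|^2$$

are nonnegative, and for every $\varepsilon>0$ there is $K_\varepsilon$ such that

$$\|r_n\|^2\le\varepsilon\|x_n-p\|^2+K_\varepsilon D_n.\tag{2.1}$$

In case (ii), take $\theta_n=0$. By (1.9), Lemma 1.4(ii) and compactness, $D_n\ge c\|r_n\|^2$ for some $c>0$.

In case (iii), consider

$$\Delta(a,b,\theta)=\min_{\lambda\in\Omega}\,(b\Phi+\theta\Psi)(1+a\lambda).$$

This function is continuous, and it is concave in $\theta$. By Lemma 1.4(iii), each point of $\mathcal K$ has a neighbourhood on which $\Delta>0$ for one fixed $\theta\ge0$. A partition of unity yields a continuous function $\theta:\mathcal K\to[0,\infty)$ and $c>0$ with $\Delta(a,b,\theta(a,b))\ge2c$ on $\mathcal K$. Put $\theta_n=\theta(a_n,b_n)$. Uniform continuity gives $\theta_{n+1}-\theta_n\to0$. By (1.9) and (1.10),

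$$D_n\ge2c\|r_n\|^2-|\theta_{n+1}-\theta_n|\,\|By_n\|^2\ge c\|r_n\|^2$$

for large $n$.

In case (i), take $\theta_n=0$. Then $D_n\ge0$ by (1.9) and Lemma 1.4(i). Suppose that (2.1) fails for some $\varepsilon$. Along a subsequence we then have

$$r_n\ne0,\qquad\|x_n-p\|\le K\|r_n\|,\qquad D_n=o(\|r_n\|^2).$$

Let $\lambda_n$ be given by Lemma 1.3. We may assume that $(a_n,b_n,\lambda_n)\to(a,b,\lambda)\in\mathcal K\times\Omega$. By (1.9), $\Phi(1+a\lambda)=0$, so $a>0$ and $\lambda=1$. Hence $\|r_n-s_n\|=o(\|r_n\|)$. Since $a>0$, (1.9) also shows that $Q(x_n)$ and $Q(z_n)$ are $o(\|r_n\|^2)$. But

$$\begin{aligned}Q(x_n)-Q(z_n)&=2a_n\|r_n\|^2+\big\langle2(z_n-p)-(1-\kappa)(r_n+s_n),\,r_n-s_n\big\rangle\\&=(2a+o(1))\|r_n\|^2,\end{aligned}$$

a contradiction.

*Step 2.* Take $p=q$ and put

$$V_n=\|x_n-q\|^2+\theta_n\|r_n\|^2,\quad N_n=1+\|x_n-q\|,\quad E_n=N_n\big(\|r_n\|+\alpha_nN_n\big).$$

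We have $x_{n+1}=P_C(y_n-\alpha_ng_n)$, where $g_n=Gx_n+A(y_n-x_n)$. Both $\|r_n\|$ and $\|g_n\|$ are at most $KN_n$. Since $P_C$ is nonexpansive and fixes $q$ and $y_n$,

$$\|x_{n+1}-q\|^2\le\|y_n-q\|^2-2\alpha_n\langle Gx_n,x_n-q\rangle+K\alpha_nE_n,$$
$$\|r_{n+1}\|^2\le\big(\|By_n\|+K\alpha_nN_n\big)^2\le\|By_n\|^2+K\alpha_nE_n.$$

Now use the strong monotonicity of $G$ and the bound $\|x_n-q\|^2\ge V_n-KE_n$. We obtain

$$V_{n+1}\le(1-2\mu\alpha_n)V_n+\alpha_nh_n,\qquad h_n=-2\langle Gq,x_n-q\rangle+KE_n-\frac{D_n}{\alpha_n}.\tag{2.2}$$

By (2.1) and Young's inequality, for every $\varepsilon>0$ we have $N_n\|r_n\|\le\varepsilon N_n^2+K'_\varepsilon D_n$. As $\alpha_n\to0$, it follows that for every $\varepsilon>0$ and all sufficiently large $n$,

$$h_n\le-2\langle Gq,x_n-q\rangle+\varepsilon N_n^2-\frac{D_n}{2\alpha_n}.\tag{2.3}$$

The choice $\varepsilon=\mu/4$ gives $h_n\le\mu V_n+K$. Thus $V_{n+1}\le(1-\mu\alpha_n)V_n+K\alpha_n$, and $\{x_n\}$ is bounded.

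*Step 3.* We claim that $\limsup h_n\le0$. Otherwise $h_n\ge c'>0$ along a subsequence, and we may assume that $x_n\rightharpoonup\bar x$ along it. By (2.3), $D_n\le K\alpha_n\to0$ on this subsequence, so $r_n\to0$ there by (2.1). Lemma 1.2 gives $\bar x\in F(T)$. Now (2.3) and (1.2) give

$$c'\le-2\langle Gq,\bar x-q\rangle\le0,$$

a contradiction. Lemma 1.1, applied to (2.2), shows that $V_n\to0$. ∎

Call $(a,b)\in[0,1]^2$ *admissible* for a class of mappings if (1.3), with $a_n\equiv a$ and $b_n\equiv b$, always converges strongly to a fixed point. Here "always" means for all $H,C,A,f,\gamma,x_0$ as in Section 1, all $T$ in the class with $F(T)\neq\emptyset$, and all $\{\alpha_n\}$ satisfying (C1).

**THEOREM 2.2.**

(i) *Let $0\le\kappa<1$. A pair is admissible for $\kappa$-strict pseudocontractions if and only if it belongs to $\mathcal S_\kappa$.*

(ii) *Let $L>1$. Every pair admissible for $L$-Lipschitz pseudocontractions satisfies (1.6). Conversely, a pair satisfying (1.6) is admissible if $a\le1/(1+L)$ or $b\ge a/(1+a)$.*

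*In (ii), for each $a\in(0,1/L)$ the supremum of the admissible outer steps is $2a/P(a)$. Over all admissible pairs, $\sup a=1/L$ and $\sup b=1/(1+L)$.*

*Proof.* Sufficiency follows from Theorem 2.1 and the observations after (1.7). The final assertions follow from (ii), since $a/(1+a)<2a/P(a)$ for $0<a<1/L$.

For necessity, take $H=C=\mathbb C$, $A=I$, $\gamma=1$, $f\equiv1$ and $Tx=\lambda x$ with $\lambda\in\Omega\setminus\{1\}$. Then $T$ belongs to the class, $F(T)=\{0\}$, and

$$x_{n+1}=\alpha_n+(1-\alpha_n)\xi x_n,\qquad\xi=1-b(1-\lambda)(1+a\lambda).$$

We first show that admissibility forces $|\xi|<1$. If $|\xi|>1$, two orbits with different initial points have an unbounded difference.

If $|\xi|=1$, the set $J=\{n:\operatorname{Re}\xi^{-n-1}\ge1/2\}$ is infinite. Put $\alpha_n=1/(j+1)$ when $n$ is the $j$-th element of $J$, $j\geq1$, and $\alpha_n=2^{-n-1}$ when $n\notin J$. Then (C1) holds. The numbers $w_n=\xi^{-n}x_n$ satisfy $w_{n+1}=(1-\alpha_n)w_n+\alpha_n\xi^{-n-1}$. Lemma 1.1, applied to $(1/2-\operatorname{Re}w_n)^+$, gives $\liminf|x_n|\ge1/2$.

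It remains to find $\lambda$ with $|\xi|\ge1$ for each excluded pair. In part (i) we put $L=L_\kappa$. If $b=0$, take $\lambda=0$. If $aL\ge1$, take $\lambda=-1/a$. Both choices give $\xi=1$, so assume $b>0$ and $aL<1$. When $|\lambda|^2=1+\kappa|1-\lambda|^2$, the function $Q$ vanishes, and (1.9) becomes

$$1-|\xi|^2=b|1-\lambda|^2\Phi(1+a\lambda).$$

In part (i), failure of the second inequality in (1.5) gives $\Phi(1-aL)\le0$, and we take $\lambda=-L$. Failure of the third gives $\Phi(1+a)<0$, and we take $\lambda\in\partial\Omega\setminus\{1\}$ close to $1$. In part (ii), take $\lambda=1+i\sqrt{L^2-1}$, for which $\Phi(1+a\lambda)=2a-bP(a)$. ∎

These obstructions are linear. The next one is nonlinear.

**THEOREM 2.3.** *Let $L>1$, $\tau=1/(1+L)$ and $0<b<\tau$, and suppose that $\tau/b$ is not an integer. There are an $L$-Lipschitz pseudocontraction $T:\mathbb R^5\to\mathbb R^5$ with a unique fixed point, a point $x_0$, and a sequence $\{\alpha_n\}$ satisfying (C1) with the following property. For every $a$ sufficiently close to $1/L$, the sequence (1.3) with $A=I$, $\gamma=1$, $f=0$, $a_n\equiv a$ and $b_n\equiv b$ does not converge.*

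Thus, for $a$ slightly below $1/L$, the pair $(a,b)$ satisfies (1.6) and is not admissible, although the longer outer step $a/(1+a)$ is admissible.

*Proof.* We build a cycle of the Ishikawa step with $a=1/L$ and then make it attracting. Until Step 4, put $a=1/L$, so that $\tau=a/(1+a)$. Let $\nu=L^2-1$.

We will twice use the cutoff

$$\chi(w)=\min\{1,(1-\epsilon\log(\|w\|/\rho))^+\},\qquad \epsilon,\rho>0.\tag{2.4}$$

It equals $1$ for $\|w\|\le\rho$, vanishes for $\|w\|\ge\rho e^{1/\epsilon}$, and satisfies $\|w\|\,\|\nabla\chi(w)\|\le\epsilon$. Derivatives of Lipschitz maps are taken almost everywhere. In finite dimensions, such derivative bounds imply the corresponding Lipschitz and monotonicity bounds.

*Step 1: the cycle.* Let $W=\mathbb C^2$, with Hermitian product $(\cdot,\cdot)$ and real inner product $\operatorname{Re}(\cdot,\cdot)$. Let $N$ be a large integer and $\omega=e^{2\pi i/N}$. Constants in $O(\cdot)$ depend only on $L$ and $b$. Put

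$$u=(N,0),\qquad d=\frac{1-\omega}{b}u,\qquad e=\Big(0,\frac{2\pi L}b\Big),$$
$$r=\frac{d+e}{1+a},\qquad s=r-e,\qquad z=u-ar.$$

Then $ar+s=d$, $z+\tau e=u-\tau d$, $\|d\|\le2\pi/b$ and $\langle u,d\rangle>0$. Hence $\langle u,r\rangle>0$ and

$$(1+a)\langle z,s\rangle=\langle u,d\rangle+\tau\big(a\|e\|^2-\|d\|^2\big)>0.$$

Write $u_j=\omega^ju$, and define $d_j,e_j,r_j,s_j,z_j$ in the same way, for $j$ modulo $N$. Note that $u_j-bd_j=u_{j+1}$.

Decompose $r=\lambda u+r'$ with $(r',u)=0$, and define

$$B_1w=\lambda w+\frac{(w,u)r'-(w,r')u}{\|u\|^2}.$$

This map is complex linear, $B_1u=r$, $\|B_1\|=O(1/N)$, and $\langle B_1w,w\rangle=\operatorname{Re}\lambda\,\|w\|^2$ with $\operatorname{Re}\lambda>0$. Construct $B_0$ in the same way with $B_0z=s$. Both maps are $2m$-strongly monotone for some $m=m(N)\in(0,1)$.

Let $E(w)=\chi(w)(B_1-B_0)w$, where $\chi$ is (2.4) with $\rho=2N$ and $\epsilon=m$. For large $N$, the map $E$ is bounded and $O(1/N)$-Lipschitz, and $B_0+tE$ is $m$-strongly monotone for all $t\in[0,1]$. Moreover, $E(z_j)=e_j-aB_1r_j=e_j+O(1/N)$. The map

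$$U(w,t)=w-B_0w-tE(w)$$

satisfies $U(u_j,1)=u_j-r_j$ and $U(z_j,0)=u_j-d_j$.

*Step 2: a correction term.* On $W\times[0,1]$ define

$$g_j(w,t)=2L\langle e_j,w-z_j-t\tau e_j\rangle+\frac{\nu\|w-z_j-t\tau e_j\|^2}{2(1+t)}.$$

We have $g_j(z_j,0)=0$. For $k\ne j$ and large $N$, we have $\|z_k-z_j\|\ge1$ and $\langle e_j,z_k-z_j\rangle=O(1/N)\|z_k-z_j\|$. Hence $g_j(z_k,0)>0$.

With $\ell=\tau/b$,

$$g_j(u_k,1)=\frac\nu4N^2\big|\omega^{k-j}-1-\ell(\omega-1)\big|^2.$$

So $\varepsilon=\min_jg_j(u_k,1)$ does not depend on $k$, and $\varepsilon=O(1)$. Also $1+\ell(\omega-1)=e^{2\pi i\ell/N}+O(N^{-2})$ and $N|\omega^j-e^{2\pi i\ell/N}|\ge4\operatorname{dist}(\ell,\mathbb Z)>0$. Therefore $\varepsilon$ stays bounded away from zero as $N\to\infty$.

Let $M=2+2/\nu$. Choose $M'$, independent of $N$, with $M'\ge M(1+\|E(u_k)\|^2)$ for all $k$. Define

$$\psi(w,t)=\min\Big\{\min_j g_j(w,t)-\varepsilon t,\ \ M'-Mt\big(1+\|E(w)\|^2\big)\Big\}.$$

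Then $\psi(z_k,0)=\psi(u_k,1)=0$. Write $\psi'(v,\varsigma)$ for the derivative at $(w,t)$ in the direction $(v,\varsigma)$. We claim that there is $c>0$ such that, for all large $N$, almost all $(w,t)$ and all $v$,

$$\|v-E(w)\|^2+\psi'(v,1)\le L^2\|v\|^2-2c\big(1+\|E(w)\|^2+\|v\|^2\big).\tag{2.5}$$

Almost everywhere, $\psi'$ is the derivative of a function attaining the minimum. Suppose this function is $g_j-\varepsilon t$. Since $\psi\le M'$, we have $\|w-z_j\|=O(1)$, so $E(w)=e_j+O(1/N)$. Put $v'=v-\tau e_j$. Differentiating and completing the square gives

$$\psi'(v,1)\le2L\langle e_j,v'\rangle+\frac\nu2\|v'\|^2-\varepsilon.$$

On the other hand, $1-\tau=L\tau$ gives

$$L^2\|v\|^2-\|v-e_j\|^2=2L\langle e_j,v'\rangle+\nu\|v'\|^2.$$

The margin $\frac\nu2\|v'\|^2+\varepsilon$ absorbs the error $O(1/N)(1+\|v\|)$ made in replacing $e_j$ by $E(w)$, and (2.5) follows.

If the last function attains the minimum, then

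$$\psi'(v,1)=-M(1+\|E\|^2)+O(1/N)\|E\|\,\|v\|,$$

and (2.5) follows from $\|v-E\|^2\le(1+\nu/2)\|v\|^2+(1+2/\nu)\|E\|^2$. In both cases the derivative is bounded for fixed $N$, so $\psi$ is Lipschitz.

We have $U'(v,1)=v-E(w)+O(\|v\|/N)$. Fix $N$ large. Then (2.5) and homogeneity give

$$\|U'(v,\varsigma)\|^2+\varsigma\,\psi'(v,\varsigma)\le L^2\|v\|^2-c\big(\|v\|^2+\varsigma^2\big).\tag{2.6}$$

*Step 3: the mapping.* Let $D\geq1$ be large. For $(w,h)\in W\times\mathbb R$, put $t=\min\{1,\max\{0,h/D\}\}$ and

$$T_0(w,h)=\Big(U(w,t),\ D(1-Lt)-\frac{\psi(w,t)}{2LD}\Big).$$

On the slab $0<h<D$, (2.6) gives, for large $D$,

$$\begin{aligned}\|T_0'(v,D\varsigma)\|^2&=\|U'(v,\varsigma)\|^2+L^2D^2\varsigma^2+\varsigma\psi'(v,\varsigma)+\frac{\psi'(v,\varsigma)^2}{4L^2D^2}\\&\le\Big(L^2-\frac c{2D^2}\Big)\big(\|v\|^2+D^2\varsigma^2\big).\end{aligned}$$

Since $T_0$ factors through the projection onto the closed slab, its Lipschitz constant is strictly less than $L$. Both inside and outside the slab, for $\mathbf v=(v,\dot h)$ and large $D$,

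$$\langle T_0'\mathbf v,\mathbf v\rangle\le(1-m)\|v\|^2+\frac{K}{D}\|\mathbf v\|^2\le\Big(1-\frac m2\Big)\|\mathbf v\|^2,$$

where $K$ is independent of $D$. Fix such a $D$. The points $\mathbf u_j=(u_j,D)$ and $\mathbf z_j=(z_j,0)$ satisfy

$$(1-a)\mathbf u_j+aT_0\mathbf u_j=\mathbf z_j,\qquad(1-b)\mathbf u_j+bT_0\mathbf z_j=\mathbf u_{j+1}.\tag{2.7}$$

*Step 4: making the cycle attracting.* Let $\chi_j$ be the cutoff (2.4) centred at $\mathbf z_j$. Take $\epsilon$ small, and then take $\rho$ so small that the supports are disjoint and contain no $\mathbf u_k$. Put

$$T=T_0+\sum_j\chi_j\,(T_0\mathbf z_j-T_0).$$

On the support of $\chi_j$ we have $\|T'-(1-\chi_j)T_0'\|\le L\epsilon$. For small $\epsilon$, the map $T$ is therefore $L$-Lipschitz and $I-T$ is strongly monotone. So $T$ is a pseudocontraction with a unique fixed point. It satisfies (2.7) and is constant near each $\mathbf z_j$.

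By continuity, there is $\rho'>0$ such that $|a-1/L|\le\rho'$ and $\|x-\mathbf u_j\|\le\rho'$ imply $T((1-a)x+aTx)=T\mathbf z_j$. Take $x_0=\mathbf u_0$ and $\alpha_n=\alpha_0/(n+1)$, where $0<\alpha_0<1$ and $\alpha_0\|\mathbf u_0\|\le b\rho'$. By induction,

$$\|x_{n+1}-\mathbf u_{n+1}\|\le(1-b)\|x_n-\mathbf u_n\|+\alpha_n\|\mathbf u_0\|\le\rho'.$$

Hence $x_n-\mathbf u_n\to0$, and $\{x_n\}$ has $N$ distinct cluster points. ∎

**REMARK 2.4.** The distance to a fixed point cannot replace $V_n$ on all of $\mathcal P_L$. Let $C=\{(\xi,h)\in\mathbb R^2:\xi\ge c\}$ and $2\le k<1+L$. Write $u$ for the projection of $h$ onto $[-1,1]$, and put $B(\xi,h)=k(-u^2/\xi,\,u)$. Then

$$\langle Bx-Bx',x-x'\rangle\ge k\big(u\sqrt{\xi'/\xi}-u'\sqrt{\xi/\xi'}\big)^2\ge0,$$

and $T=I-B$ is an $L$-Lipschitz self-map of $C$ for large $c$. Let $aL<1$, $p=(c,0)$ and $x=(\xi,1)$. As $\xi\to\infty$, both $Q(x)$ and $Q(z)$ tend to zero, and (1.9) gives

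$$\|x-p\|^2-\|y-p\|^2\to bk^2\big(2a(1-ak)-b(1+a-ak)^2\big).$$

For $k$ close to $1+L$, this limit is negative whenever (1.8) is strictly reversed. In particular, this happens for every $(a,b)\in\mathcal P_L$ with $a\ge1/(1+L)$.

We end with two consequences. The first recovers the theorem of [13] without (C4). It also follows from the theory in [1], and we record it for comparison.

**COROLLARY 2.5.** *Let $T$ be nonexpansive with $F(T)\ne\emptyset$. Assume (C1) and*

$$0<\liminf(1-\beta_n)\gamma_n\le\limsup(1-\beta_n)\gamma_n<1.$$

*Then (1.3) converges strongly to $q$. In particular, (C1)–(C3) suffice.*

*Proof.* We have $\mathcal S_0=\{(a,b)\in[0,1]^2:0<b(1-a)<1\}$, so Theorem 2.1(i) applies. Under (C3), $(1-\beta_n)\beta_n\le(1-\beta_n)\gamma_n\le1-\beta_n$, and (C2) gives the hypothesis. ∎

**COROLLARY 2.6.** *Let $T$, $\{\beta_n\}$ and $\{\gamma_n\}$ satisfy the assumptions of Theorem 2.1. Then Ishikawa's process*

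$$x_{n+1}=\beta_nx_n+(1-\beta_n)T\big(\gamma_nx_n+(1-\gamma_n)Tx_n\big),\qquad x_0\in C,$$

*converges weakly to a fixed point of $T$.*

*Proof.* Step 1 of the proof of Theorem 2.1 applies with $x_{n+1}=y_n$. For every $p\in F(T)$, the sequence $\|x_n-p\|^2+\theta_n\|r_n\|^2$ is eventually nonincreasing. Hence $\{x_n\}$ is bounded and $D_n\to0$. By (2.1), $r_n\to0$, so $\lim\|x_n-p\|$ exists. All weak cluster points lie in $F(T)$ by Lemma 1.2. If $p$ and $p'$ are two of them, then $\langle x_n,p-p'\rangle$ converges, which forces $p=p'$. ∎

## REFERENCES

[1] K. Aoyama, F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. 2014, Article 17.

[2] C. E. Chidume, S. A. Mutangadura, *An example on the Mann iteration method for Lipschitz pseudocontractions*, Proc. Amer. Math. Soc. 129 (2001) 2359–2363.

[3] J. Diakonikolas, C. Daskalakis, M. I. Jordan, *Efficient methods for structured nonconvex-nonconcave min-max optimization*, Proc. AISTATS, 2021.

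[4] N. Dumitru, L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, arXiv:2611.27798 (2026).

[5] E. Gorbunov, N. Loizou, G. Gidel, *Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, Proc. AISTATS, 2022.

[6] B. Goujaud, A. Taylor, A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291 (2023).

[7] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. 44 (1974) 147–150.

[8] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody 12 (1976) 747–756.

[9] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016) 57–95.

[10] P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl. 59 (2010) 74–79.

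[11] G. Marino, H. K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 318 (2006) 43–52.

[12] G. Marino, H. K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces*, J. Math. Anal. Appl. 329 (2007) 336–346.

[13] M. Shang, X. Qin, Y. Su, *Strong convergence of Ishikawa iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Inequal. 1 (2007) 195–204.

[14] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. 66 (2002) 240–256.

[15] Y. Yao, Y.-C. Liou, J.-C. Yao, *Split common fixed point problem for two quasi-pseudo-contractive operators and its algorithm construction*, Fixed Point Theory Appl. 2015, Article 127.

[16] H. Zegeye, N. Shahzad, M. A. Alghamdi, *Convergence of Ishikawa's iteration method for pseudocontractive mappings*, Nonlinear Anal. 74 (2011) 7304–7311.

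[17] H. Zhou, *Convergence theorems of fixed points for Lipschitz pseudo-contractions in Hilbert spaces*, J. Math. Anal. Appl. 343 (2008) 546–556.
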